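# A Short Proof of the Regret Bound for VOQL

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Jin and Zhang showed that their algorithm VOQL has regret $\widetilde O(\sqrt{THd_\alpha\log\mathcal N})$, plus lower-order terms, in episodic reinforcement learning with a complete function class of size $\mathcal N$ and generalized Eluder dimension $d_\alpha$. We give a short, self-contained proof of this theorem, in expectation and with high probability, for the same algorithm and parameters. The main tool is a potential that joins the two value estimates between which VOQL switches. It reduces the regret analysis to one self-bounding inequality, with no need to count switches. The proof also lowers the horizon factor in the lower-order term from $H^5$ to $H^4$.

## 1 Introduction

Optimal regret bounds for value-based reinforcement learning (RL) with function approximation rest on variance-weighted regression. A sample receives its weight when it is collected, and that weight must remain valid for all later regression targets. Agarwal, Jin and Zhang (2023), henceforth [AJZ], arrange this in VOQL by keeping an *overly optimistic* value estimate that dominates all future optimistic estimates. The learner follows the optimistic estimate until the two differ by more than a threshold $u_t$. It follows the overly optimistic estimate for the rest of the episode.

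Much of their analysis is spent on this switch. The number of switching episodes enters their bounds on the regret, on the total variance and on the regression weights, and it needs a separate estimate. We show that this number can be left out of the analysis.

**Model and Our Results.** We work in the setting of [AJZ]: a time-inhomogeneous MDP with horizon $H$ and total reward at most 1, an $\epsilon$-complete function class, and a consistent bonus oracle with $\mathcal N_b$ possible outputs. Put $d=\max\{1,d_\alpha\}$ and
$$
\beta^2=\log\frac{\mathcal NTH}{\delta}+T^2H\epsilon,\qquad \iota^2=\log\frac{\mathcal N\mathcal N_bTH}{\delta}. \tag{1}
$$
Theorem 1 of [AJZ] bounds the regret over $T$ episodes by $O(\beta\sqrt{THd}+\beta^2\iota^4H^5d)$. We prove this bound with $H^4$ in place of $H^5$, losing no logarithmic factor. Their printed statement and their proof differ in a few conventions, and Appendix A explains how we treat each one.

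| Task | Appendices D and E of [AJZ] | This paper |
|---|---|---|
| Cost of switching | Crude bonus sums, then a count of switching episodes, then refined bonus sums | One potential (Lemma 4) |
| Total variance | A law of total variance for the changing optimistic estimate, with correction terms | One telescoping sum for $V_\star$ (Lemma 5) |
| Summing bonuses | Five cases, in a crude and a refined pass | One pass, two pointwise inequalities |
| High probability | A second regret analysis with six more events | Two Chernoff bounds; the expected bound follows |

*Table 1: Comparison of the two proofs.*

### 1.1 Overview of Techniques

**The threshold pays for the larger bonus.** At the switch, the overly optimistic value exceeds the optimistic value by more than $u_t$. We spend this surplus at the rate $u_t/H$ per step. The large bonus $q$ of the overly optimistic estimate then costs only
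$$(q-u_t/H)_+\le Hq^2/u_t .$$
Squared bonuses are what the Eluder dimension controls. So this cost can be summed over all episodes, whether or not they switch.

**One quantity controls both regret and weights.** The potential assigns a charge to each step. The total charge bounds the regret, and it also bounds the gap between the upper and lower estimates. Hence it bounds the sum of the variance estimates, apart from the variance of $V_\star$, which totals $O(1)$ per episode under any policy. In the other direction, Cauchy–Schwarz bounds the total charge in terms of the square root of that sum. Solving the resulting inequality gives the theorem.

## 2 Related Work

**Nonlinear function approximation.** The closest work is [AJZ]. The algorithm is theirs, as are the ideas of our Step 1, which we reprove in compact form. These are the ordering of the three estimates and the splitting of the regression noise around $V_\star$; the splitting goes back to Azar et al. (2017). Zhao, He and Gu (2024) obtain the same leading term, up to logarithms, for a different algorithm with Markov policies. It takes running minima of rarely updated estimates, so its analysis must count the updates and cover the class of running minima. Our proof needs neither step.

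**Linear function approximation.** Overly optimistic estimates were proposed by Hu et al. (2022), and uncertainty-dependent weights appear in Zhou and Gu (2022). He et al. (2023) reach the optimal rate through rare updates, with weights that target the variance of $V_\star$. Zhao et al. (2026) sharpen that approach. Like us, they use a single concentration event followed by a deterministic induction, as well as self-bounding arguments. For linear Markov games, Li et al. (2026) combine rare updates with an uncertainty envelope that triggers separate exploration episodes.

**Tools from tabular RL.** Bounds on the total variance of $V_\star$ such as Lemma 5 are known; see Zhou, Zhang and Du (2023). Discarding the part of a bonus below a threshold resembles the clipping of Simchowitz and Jamieson (2019), where suboptimality gaps supply the threshold. Our contribution is the potential of Lemma 4 and the regret analysis built on it, which we have not seen elsewhere.

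## 3 Preliminaries

The MDP has states $\mathcal X$, actions $\mathcal A$ and levels $h\in[H]$. Rewards $r^h(x,a,x')$ are nonnegative and total at most 1 along any trajectory, so the optimal values $Q_\star^h$ and $V_\star^h$ lie in $[0,1]$. We write $z=(x,a)$ and $f(x)=\max_af(x,a)$. As usual, functions are measurable and maxima are attained. At level $h$, let
$$
\mathcal T_kV(z)=\mathbb E\big[(r^h+V(x^{h+1}))^k\mid z\big],\qquad \mathcal T=\mathcal T_1,\qquad v^h=\mathcal T_2V_\star^{h+1}-(Q_\star^h)^2 .
$$
Thus $Q_\star^h=\mathcal TV_\star^{h+1}$, and $v^h$ is the conditional variance of $r^h+V_\star^{h+1}(x^{h+1})$.

Let $\mathbb E_t$ denote expectation given everything observed or computed before the initial state $x_t^1$ of episode $t$ is drawn. The regret is
$$
R_T=\sum_{t\in[T]}\mathbb E_t\Big[V_\star^1(x_t^1)-\sum_{h\in[H]}r_t^h\Big].
$$

**Assumption 1 ($\epsilon$-completeness).** Fix $c\in\{1,2\}$ and $\epsilon\in[0,1]$. Each class $\mathcal F^h$ has at most $\mathcal N$ functions $\mathcal X\times\mathcal A\to[0,L]$, where $1\le L=O(1)$. For every $V:\mathcal X\to[0,c]$ and $k\in\{1,2\}$, some member of $\mathcal F^h$ is uniformly within $\epsilon$ of $\mathcal T_kV$.

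The assumption is printed in [AJZ] with $c=1$ and used there with $c=2$. We treat both values together.

**Definition 1 (Generalized Eluder dimension, with regularizer $\lambda=1$).** Given points $z_1,\dots,z_T$ and positive numbers $\sigma_1,\dots,\sigma_T$, let
$$
\|\phi\|_t^2=\sum_{s<t}\frac{\phi(z_s)^2}{\sigma_s^2},\qquad D_t(z)=\max_{\phi\in\mathcal F-\mathcal F}\frac{|\phi(z)|}{\sqrt{1+\|\phi\|_t^2}} .
$$
Then $\dim_{\alpha,T}(\mathcal F)$ is the supremum of $\sum_t\min\{1,D_t(z_t)^2/\sigma_t^2\}$ over all such sequences with every $\sigma_t\ge\alpha$. We fix $\alpha=(TH)^{-1/2}$ and write $d_\alpha=H^{-1}\sum_h\dim_{\alpha,T}(\mathcal F^h)$.

**Definition 2 (Bonus oracle).** The oracle receives weighted data from the first $t-1$ episodes, a center $\hat f\in\mathcal F^h$ and a radius $B$. It returns a nonnegative function $b$ from a fixed class $\mathcal W$ of size $\mathcal N_b$ such that, pointwise,
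$$
\max_{f\in\mathcal F^h:\ \|f-\hat f\|_t\le B}|f-\hat f|\ \le\ b\ \le\ C\big(D_t\sqrt{B^2+1}+\epsilon_bB\big).
$$
Here $C$ is a constant and $\epsilon_b\ge0$. The oracle is *consistent* if its outputs along the growing data set are pointwise nonincreasing in $t$.

Besides Hoeffding's lemma and Ville's maximal inequality, we use one external result.

**Freedman's inequality** (Freedman, 1975; see Tropp, 2011, Theorem 1.1). Suppose martingale differences are bounded by $M$ in absolute value and their conditional variances sum to at most $W$. Then, with probability at least $1-e^{-\ell}$, all partial sums are at most $\sqrt{2W\ell}+2M\ell/3$.

## 4 Algorithm

We recall VOQL. In episode $t$ at level $h$, a *fit* to a target $Y(r,x')$ is a minimizer over $f\in\mathcal F^h$ of
$$\sum_{s<t}w_s\big(f(z_s^h)-Y(r_s^h,x_s^{h+1})\big)^2 .$$
The fit is *weighted* if $w_s=(\bar\sigma_s^h)^{-2}$ and *unweighted* if $w_s=1$. The quantities of Definition 1 are written $\|\cdot\|_{t,1},D_{t,1}^h$ in the weighted case and $\|\cdot\|_{t,2},D_{t,2}^h$ in the unweighted case.

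**Regression and value estimates.** All estimates vanish at level $H+1$. For $h=H,\dots,1$, compute

- the weighted fit $\hat f_{t,1}^h$ to $r+V_{t,1}^{h+1}$, and its bonus $b_{t,1}^h$ with radius $\beta_{t,1}$;
- the unweighted fits $\hat f_{t,\pm2}^h$ to $r+V_{t,\pm2}^{h+1}$, and their bonuses $b_{t,\pm2}^h$ with radius $\beta_{t,2}$;
- the unweighted fit $\hat g_t^h$ to $(r+V_{t,2}^{h+1})^2$.

The optimistic, overly optimistic and overly pessimistic estimates are
$$
\begin{aligned}
f_{t,1}^h&=\min\{\hat f_{t,1}^h+b_{t,1}^h+\epsilon,\ 1\},&V_{t,1}^h(x)&=f_{t,1}^h(x),\\
f_{t,2}^h&=\min\{\hat f_{t,2}^h+2b_{t,1}^h+b_{t,2}^h+3\epsilon,\ 2\},&V_{t,2}^h(x)&=\min\{c,f_{t,2}^h(x)\},\\
f_{t,-2}^h&=\max\{\hat f_{t,-2}^h-b_{t,-2}^h-\epsilon,\ 0\},&V_{t,-2}^h(x)&=f_{t,-2}^h(x).
\end{aligned}\tag{2}
$$

**Exploration policy.** Let $\tau_t$ be the first level $h$ with $f_{t,1}^h(x_t^h)<f_{t,2}^h(x_t^h)-u_t$, or $H+1$ if there is none. The learner is greedy for $f_{t,1}^h$ when $h<\tau_t$, and greedy for $f_{t,2}^h$ when $h\ge\tau_t$.

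**Estimating variance.** Define the following functions of $z$:
$$
\begin{aligned}
\Delta_t^h&=f_{t,2}^h-f_{t,-2}^h,\\
m_t^h&=D_{t,2}^h\Big(\sqrt{\bar\beta_t^2+1}+2L\sqrt{\beta_{t,2}^2+1}\Big)+2(1+L)\epsilon,\\
(\sigma_t^h)^2&=\min\{4,\ \hat g_t^h-(\hat f_{t,-2}^h)^2+m_t^h\}\quad(t\ge2),\qquad(\sigma_1^h)^2=4.
\end{aligned}
$$
With all functions evaluated at $z_t^h$, the weight of the new sample is given by
$$
(\varsigma_t^h)^2=\max\{(\sigma_t^h)^2,\ \alpha^2,\ \gamma_1\Delta_t^h\},\qquad(\bar\sigma_t^h)^2=\max\{(\varsigma_t^h)^2,\ \gamma_2D_{t,1}^h\}. \tag{3}
$$

**Parameters.** Let $0<\delta\le1/3$, so that $\beta,\iota\ge1$. Set
$$K=2+\log_2(LTH),\qquad\ell_1=\log\frac{6HK\mathcal N^2}{\delta},\qquad\ell_2=\log\frac{18HK\mathcal N^3\mathcal N_b^2}{\delta}.$$
We allow any deterministic parameters, with radii nondecreasing in $t$, that satisfy
$$
\begin{aligned}
145\ell_1+4tL\epsilon/\alpha^2&\le\beta_{t,1}^2\lesssim\beta^2,&4\ell_2&\le\gamma_1,\gamma_2\lesssim\iota^2,\\
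2(1+c)^2\ell_2+4tL\epsilon&\le\beta_{t,2}^2\lesssim\iota^2+T\epsilon,\quad&2(1+c)^4\ell_2+4tL\epsilon&\le\bar\beta_t^2\lesssim\iota^2+T\epsilon.
\end{aligned}\tag{4}
$$
Here and below, $\lesssim$ hides constants only. The values in Table 3 of [AJZ] satisfy (4), as we check in Appendix A.

## 5 Main Result and Applications

Throughout this section, Assumption 1 holds, the oracle is consistent, and the parameters satisfy (4).

**Theorem 1 (Regret bound for VOQL).** *Suppose*
$$u_t=\Theta\big(\beta\iota^2\sqrt{H^5d/t}\big)+u_t',\qquad 0\le u_t'\lesssim H^2\epsilon+H/T+\beta H^2\epsilon_b .$$
*Then, with probability at least $1-\delta$,*
$$
R_T\lesssim\beta\sqrt{THd}+\beta^2\iota^4H^4d+\beta^2T^2\epsilon_b^2 .
$$
*If $\delta\le1/T$, the same bound holds for $\mathbb ER_T$.*

When $TH\epsilon_b=O(1)$, the last term is absorbed and we obtain Theorem 1 of [AJZ]. The term $H\delta$ in their threshold is at most $H/T$ in their range of $\delta$. Our statement also contains the two complete versions of their result (their Theorems 4 and 5), which allow any $\epsilon_b$.

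We deduce Theorem 1 from a bound that holds for all thresholds.

**Theorem 2 (Arbitrary thresholds).** *Let $u_1,\dots,u_T>0$ be deterministic, with sum $U$ and minimum $u_{\min}$. With probability at least $1-\delta$,*
$$
R_T\lesssim\beta\sqrt{THd}+\beta^2\iota^2H^2d+\beta\iota H\sqrt{dU}+\frac{\iota^2H^2d}{u_{\min}}+\beta^2T^2\epsilon_b^2 . \tag{5}
$$

If $TH\epsilon>1$, then $R_T\le T\le\beta^2$ and both theorems are trivial. **From now on we assume $TH\epsilon\le1$.**

*Proof of Theorem 1.* Let $A=\beta\sqrt{THd}$. Since $u_{\min}\gtrsim\iota^2H^2A/T$, the fourth term of (5) is $O(Td/A)=O(A)$. Since $U\lesssim\iota^2H^2(A+\beta T\epsilon_b)$, the third term is at most a constant times
$$
\sqrt{\beta^2\iota^4H^4d\,(A+\beta T\epsilon_b)}\le\beta^2\iota^4H^4d+A+1+\beta^2T^2\epsilon_b^2 .
$$
For the expectation, the failure event contributes at most $T\delta\le1$. ∎

### 5.1 A Smaller Threshold

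**Corollary 1.** *With the constant threshold $u_t=\iota^2H^2d/A$, with probability at least $1-\delta$,*
$$R_T\lesssim\beta\sqrt{THd}+\beta^2\iota^2H^2d+\iota^4H^3d+\beta^2T^2\epsilon_b^2 .$$

*Proof.* The fourth term of (5) equals $A$, and the third equals $\sqrt{\iota^4H^3dA}$. ∎

The application in [AJZ] to $n$-dimensional linear MDPs has $\beta^2,d=\widetilde O(n)$ and $\iota^2=\widetilde O(n^2)$. At these sizes, Corollary 1 reduces their lower-order term from $n^6H^5$ to $n^5H^3$.

## 6 Proof of Theorem 2

**Notations.** When the level $h$ is fixed we drop its superscript, and a function following $\mathcal T_k$ belongs to level $h+1$. Inequalities between functions are pointwise. Let $\mathcal V^h$ consist of all $[0,c]$-valued state functions that the formulas (2) can produce from members of $\mathcal F^h$ and $\mathcal W$, and let $\mathcal V^{H+1}=\{0\}$. These classes are deterministic and have at most $3\mathcal N\mathcal N_b^2$ members.

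**Proof structure.** Step 1 shows that the estimates are valid. Step 2 bounds the regret and the weights of one episode by a single charge. Step 3 sums the charges.

### Step 1. Confidence bounds

**Lemma 1 (Regression).** *There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which the following hold for all $t$, $h$ and $V\in\mathcal V^{h+1}$.*

*(i) Let $k\in\{1,2\}$. If $\hat f$ is an unweighted fit to $(r+V)^k$ and $\bar f\in\mathcal F^h$ is within $\epsilon$ of $\mathcal T_kV$, then*
$$\|\hat f-\bar f\|_{t,2}^2\le2(1+c)^{2k}\ell_2+4tL\epsilon .$$

*(ii) Suppose $V_\star^{h+1}\le V\le1$ and*
$$\bar\sigma_s^2\ge\max\{v(z_s),\ 4\ell_2(\mathcal TV-Q_\star)(z_s)\}\quad\text{for all }s<t. \tag{6}$$
*If $\hat f$ is a weighted fit to $r+V$ and $\bar f\in\mathcal F^h$ is within $\epsilon$ of $\mathcal TV$, then $\|\hat f-\bar f\|_{t,1}\le\beta_{t,1}$.*

*Proof.* For a fixed target $Y$, let $\xi_s[Y]=Y(r_s^h,x_s^{h+1})-\mathbb E[Y\mid z_s]$. The loss of $\hat f$ is at most that of $\bar f$, so $\phi=\hat f-\bar f$ satisfies
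$$
\|\phi\|_t^2\le2\sum_{s<t}w_s\phi(z_s)\xi_s[Y]+2L\epsilon\sum_{s<t}w_s . \tag{7}
$$
We bound the noise sum for each fixed $\phi\in\mathcal F^h-\mathcal F^h$ and $Y$, simultaneously in $t$. A union bound then lets us substitute the data-dependent choices.

(i) The target lies in $[0,B]$ with $B=(1+c)^k$. By Hoeffding's lemma,
$$\exp\Big(\frac{2}{B^2}\sum_{s<t}\big(\phi(z_s)\xi_s[Y]-\tfrac14\phi(z_s)^2\big)\Big)$$
is a supermartingale. By Ville's inequality, except with probability $e^{-\ell_2}$, the noise sum is at most $\|\phi\|_{t,2}^2/4+B^2\ell_2/2$ for all $t$. Inserting this in (7) gives (i).

(ii) Write $r+V=(r+V_\star)+(V-V_\star)$, where $V_\star\le V\le1$. Let $(Y,\nu,\ell)$ be either
$$(r+V_\star,\ 1,\ \ell_1)\qquad\text{or}\qquad(V-V_\star,\ 1/(4\ell_2),\ \ell_2).$$
For $\rho\in\{1,2,4,\dots\}$, define
$$
Z_s=w_s\phi(z_s)\xi_s[Y]\cdot\mathbf 1\big\{1+\|\phi\|_{s+1,1}^2\le\rho^2,\ \ w_s\operatorname{Var}[Y\mid z_s]\le\nu\big\}.
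$$
The weight and the indicator are known before the transition from $z_s$, so the $Z_s$ are martingale differences. Their conditional variances sum to at most $\nu\rho^2$. When the indicator is 1, we have $|\phi(z_s)|\le\rho D_{s,1}(z_s)$. Also $w_sD_{s,1}(z_s)\le1/(4\ell_2)$ by (3) and (4), and $|\xi_s[Y]|\le2$. Hence $|Z_s|\le\rho/(2\ell_2)$. Since $\ell\le\ell_2$, Freedman's inequality gives, except with probability $e^{-\ell}$,
$$\sum_{s<t}Z_s\le\rho\big(\sqrt{2\nu\ell}+1/3\big)\quad\text{for all }t .$$

Now take the least $\rho$ with $\rho^2\ge1+\|\phi\|_{t,1}^2$. The right side is at most $L^2T^2H$, so at most $K$ values of $\rho$ are needed. Since $0\le V-V_\star\le1$, its conditional variance is at most its conditional mean $\mathcal TV-Q_\star$. Thus, under (6), every indicator with $s<t$ equals 1. The two Freedman bounds add up to at most $3\rho\sqrt{\ell_1}$, and (7) yields
$$
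\|\phi\|_{t,1}^2\le12\sqrt{\ell_1(1+\|\phi\|_{t,1}^2)}+\frac{2tL\epsilon}{\alpha^2}\le\frac{1+\|\phi\|_{t,1}^2}{2}+72\ell_1+\frac{2tL\epsilon}{\alpha^2}.
$$
With (4), this proves (ii).

The total failure probability is at most
$$6H\mathcal N^3\mathcal N_b^2e^{-\ell_2}+HK\mathcal N^2e^{-\ell_1}+3HK\mathcal N^3\mathcal N_b^2e^{-\ell_2}\le\delta/2 .\qquad∎$$

Whenever Lemma 1 applies to the fit $\hat f_{t,j}$, Assumption 1, Definition 2 and (4) give
$$
|\hat f_{t,j}-\mathcal TV_{t,j}|\le b_{t,j}+\epsilon . \tag{8}
$$
The next two lemmas are deterministic consequences of $\mathcal E$.

**Lemma 2 (Outer estimates and variance).** *On $\mathcal E$, for all $t$ and $h$, inequality (8) holds for $j=\pm2$, and*
$$
f_{t,-2}\le\mathcal TV_{t,-2}\le Q_\star\le\min\{2,\ \mathcal TV_{t,2}+2b_{t,1}+2\epsilon\}\le f_{t,2}. \tag{9}
$$
*Moreover $\sigma_t^2\ge v$, and for $t\ge2$ we have $\sigma_t^2\le v+5\Delta_t+2m_t$.*

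*Proof.* Use backward induction on $h$, with the hypothesis $V_{t,-2}\le V_\star\le V_{t,2}$ at level $h+1$. Both outer functions then belong to $\mathcal V^{h+1}$, so Lemma 1(i) gives (8). Together with (2), this gives (9), and hence the hypothesis at level $h$.

For the variance, let $M=\mathcal T_2V_{t,2}-(\mathcal TV_{t,-2})^2$. Lemma 1(i) and the definition of $D_{t,2}$ give
$$|\hat g_t-\mathcal T_2V_{t,2}|\le D_{t,2}\sqrt{\bar\beta_t^2+1}+\epsilon,\qquad|\hat f_{t,-2}-\mathcal TV_{t,-2}|\le D_{t,2}\sqrt{\beta_{t,2}^2+1}+\epsilon .$$
Both $\hat f_{t,-2}$ and $\mathcal TV_{t,-2}$ lie in $[0,L]$, so $|\hat g_t-\hat f_{t,-2}^2-M|\le m_t$. Next,
$$
M-v=\mathbb E\big[(V_{t,2}-V_\star)(2r+V_{t,2}+V_\star)\mid z\big]+Q_\star^2-(\mathcal TV_{t,-2})^2
$$
lies between $0$ and $5(\mathcal TV_{t,2}-\mathcal TV_{t,-2})$. Since $v\le4$, the lower bound on $\sigma_t^2$ follows. Where $f_{t,2}<2$, (9) gives $\mathcal TV_{t,2}-\mathcal TV_{t,-2}\le\Delta_t$, and the upper bound follows. Where $f_{t,2}=2$, we have $\Delta_t\ge1$, so $\sigma_t^2\le4\le5\Delta_t$. ∎

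**Lemma 3 (Optimistic estimate).** *On $\mathcal E$, for all $t$ and $h$, inequality (8) holds for $j=1$, and $Q_\star\le f_{t,1}\le f_{s,2}$ for all $s\le t$.*

*Proof.* Fix $t$ and use backward induction on $h$. By the hypothesis, $V=V_{t,1}^{h+1}$ satisfies $V_\star\le V\le\min\{1,V_{s,2}\}$ for all $s\le t$. By (9),
$$\mathcal TV-Q_\star\le\min\{2,\mathcal TV_{s,2}\}-Q_\star\le\Delta_s .$$
Together with $\sigma_s^2\ge v$ and (3), this verifies (6). Lemma 1(ii) now gives (8). Therefore
$$
Q_\star\le\min\{1,\mathcal TV\}\le f_{t,1}\le\min\{1,\ \mathcal TV+2b_{t,1}+2\epsilon\}\le f_{s,2}.
$$
The last step uses $V\le V_{s,2}$, the consistency property $b_{t,1}\le b_{s,1}$, and (9). ∎

### Step 2. A potential for one episode

With all functions evaluated at $z_t^h$, define
$$
p_t^h=2b_{t,1}^h+4\epsilon,\qquad q_t^h=2\max\{b_{t,2}^h,\ b_{t,-2}^h,\ m_t^h\}.
$$
The *charge* of a step and the charge of an episode are
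$$
e_t^h=\min\{2,\ p_t^h+(q_t^h-u_t/H)_+\},\qquad X_t=\sum_{h\in[H]}e_t^h .
$$
Note that
$$\min\{2,p_t^h\}\le e_t^h,\qquad\min\{2,p_t^h+q_t^h\}\le e_t^h+u_t/H . \tag{10}$$

The conclusions of Lemmas 2 and 3 for episode $t$ are pointwise statements about functions fixed before that episode starts. Whenever they hold, we may integrate them under $\mathbb E_t$. In particular, we never condition on $\mathcal E$.

**Lemma 4 (Potential).** *On $\mathcal E$, for all $t$ and $h$,*
$$
\mathbb E_t\Big[V_\star^1(x_t^1)-\sum_{k\in[H]}r_t^k\Big]\le\mathbb E_tX_t,\qquad\mathbb E_t\Delta_t^h(z_t^h)\le2u_t+2\,\mathbb E_tX_t .
$$

*Proof.* Drop the index $t$ from all quantities of the episode. By (2) and (8), at $z^h$ the differences $f_1-\mathcal Tf_1$, $f_2-\mathcal Tf_2$ and $\mathcal Tf_{-2}-f_{-2}$ are at most $p^h$, $p^h+q^h$ and $p^h+q^h$ respectively. Each is also at most 2. So (10) gives, at $z^h$,
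$$
f_1^h\le\mathcal Tf_1^{h+1}+e^h,\qquad f_2^h\le\mathcal Tf_2^{h+1}+e^h+\frac uH,\qquad f_{-2}^h\ge\mathcal Tf_{-2}^{h+1}-e^h-\frac uH. \tag{11}
$$
Define
$$
\Phi^h=\begin{cases}f_1^h(x^h),&h<\tau,\\[2pt] f_2^h(x^h)-\dfrac{H+1-h}{H}\,u,&h\ge\tau.\end{cases}
$$
Then $\Phi^{H+1}=0$. The definition of the switching time $\tau$ gives
$$
\Phi^h\ge f_1^h(x^h)\quad\text{for }h\le\tau,\qquad\Phi^h\ge f_2^h(x^h)-u\quad\text{for all }h. \tag{12}
$$
We claim that
$$
\Phi^h\le\mathbb E\big[r^h+\Phi^{h+1}\mid\text{history through }z^h\big]+e^h. \tag{13}
$$
If $h<\tau$, the action is greedy for $f_1^h$. By (12), $\Phi^{h+1}\ge f_1^{h+1}(x^{h+1})$ whether or not the switch occurs at level $h+1$. So the first inequality of (11) gives (13). If $h\ge\tau$, the action is greedy for $f_2^h$ and the subtracted term drops by $u/H$ at the next level. So the second inequality of (11) gives (13).

Let $J^h=\mathbb E_t\sum_{k\ge h}r^k$. Sum (13) over levels $h,\dots,H$. Do the same with the third inequality of (11), using $f_{-2}^k(x^k)\ge f_{-2}^k(z^k)$. This gives
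$$
\mathbb E_t\Phi^h\le J^h+\mathbb E_tX,\qquad\mathbb E_tf_{-2}^h(z^h)\ge J^h-\mathbb E_tX-u .
$$
The first assertion follows from $V_\star^1(x^1)\le f_1^1(x^1)\le\Phi^1$. The second follows by subtracting, since $f_2^h(z^h)\le\Phi^h+u$. ∎

**Lemma 5 (Total variance).** *Under any policy, Markov or not, $\mathbb E\sum_hv^h(z^h)\le4$.*

*Proof.* Let $\Psi^h=2-\sum_{k<h}r^k-V_\star^h(x^h)\in[0,2]$. Given the history through $z^h$, the variable $\Psi^{h+1}$ has variance $v^h(z^h)$ and mean $\Psi^h+V_\star^h(x^h)-Q_\star^h(z^h)\ge\Psi^h$. Hence
$$\mathbb E\,v^h(z^h)\le\mathbb E[(\Psi^{h+1})^2]-\mathbb E[(\Psi^h)^2],$$
and the sum telescopes. ∎

Let $S_t=\sum_h(\varsigma_t^h)^2$. By (3), we always have $0\le S_t\lesssim\iota^2H$. On $\mathcal E$ and for $t\ge2$, Lemma 2, the bound $\sigma_t^2\le4$ and (10) give, at $z_t^h$,
$$
(\varsigma_t^h)^2\le\alpha^2+v^h+(5+\gamma_1)\Delta_t^h+2e_t^h+2u_t/H .
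$$
Summing over $h$ and applying Lemmas 4 and 5, we obtain
$$
\mathbb E_tS_t\lesssim1+\iota^2H\,(u_t+\mathbb E_tX_t)\qquad(t\ge2). \tag{14}
$$

### Step 3. Summing the charges

**Lemma 6 (Total charge).** *On every sample path,*
$$
\sum_tX_t\lesssim\beta\sqrt{Hd\sum_tS_t}+\beta\iota^2Hd+\frac{\iota^2H^2d}{u_{\min}}+\beta\iota TH\epsilon_b .
$$

*Proof.* Fix $(t,h)$ and abbreviate $D_j=D_{t,j}^h(z_t^h)$. By Definition 2, (4) and $T\epsilon\le1$, there is a constant $C'$ such that
$$
e_t^h\lesssim\min\{1,\beta D_1\}+\min\{1,(C'\iota D_2-u_t/H)_+\}+\beta\iota\epsilon_b+\epsilon .
$$
Let $\kappa_1=\min\{1,D_1^2/\bar\sigma^2\}$ and $\kappa_2=\min\{1,D_2^2\}$. Since $\bar\sigma\ge\alpha$ and $1\ge\alpha$, Definition 1 shows that each of them sums to at most $Hd$ over all $(t,h)$.

If $\kappa_1<1$, the two cases in the definition of $\bar\sigma$ give $D_1=\varsigma\sqrt{\kappa_1}$ or $D_1=\gamma_2\kappa_1$. Since $\beta\gamma_2\ge1$, in all cases
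$$\min\{1,\beta D_1\}\le\beta\varsigma\sqrt{\kappa_1}+\beta\gamma_2\kappa_1 .$$
The inequality $(a-b)_+\le a^2/b$, valid for $a\ge0$ and $b>0$, gives
$$\min\{1,(C'\iota D_2-u_t/H)_+\}\lesssim(1+\iota^2H/u_t)\,\kappa_2 .$$
Sum over $(t,h)$, apply Cauchy–Schwarz to $\sum\varsigma\sqrt{\kappa_1}$, and use $TH\epsilon\le1$. ∎

*Proof of Theorem 2.* Suppose $Z_t\in[0,1]$ is determined by the end of episode $t$. On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence both $\exp\sum_t(Z_t-2\mathbb E_tZ_t)$ and $\exp\sum_t(\frac12\mathbb E_tZ_t-Z_t)$ have mean at most 1.

Apply the first fact to $S_t$ and the second to $X_t$, rescaled by their upper bounds $O(\iota^2H)$ and $2H$. Write $\bar X=\sum_t\mathbb E_tX_t$, and note that $\log(4/\delta)\lesssim\beta^2$. By Markov's inequality, with probability at least $1-\delta/2$,
$$
\sum_tS_t\lesssim\sum_t\mathbb E_tS_t+\iota^2H\beta^2,\qquad\bar X\lesssim\sum_tX_t+H\beta^2 .
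$$
Work on the intersection of this event with $\mathcal E$, which has probability at least $1-\delta$. By (14) and $S_1\lesssim\iota^2H$,
$$\sum_tS_t\lesssim T+\iota^2H(U+\bar X+\beta^2).$$
Lemma 6 then gives
$$
\bar X\lesssim\beta\sqrt{THd}+\beta\iota H\sqrt{dU}+\beta\iota H\sqrt{d\bar X}+\beta^2\iota^2H^2d+\frac{\iota^2H^2d}{u_{\min}}+\beta\iota TH\epsilon_b .
$$
An inequality $y\le a+b\sqrt y$ implies $y\le2a+b^2$. So the term containing $\sqrt{\bar X}$ may be replaced by $O(\beta^2\iota^2H^2d)$. Also $\beta\iota TH\epsilon_b\le\beta^2T^2\epsilon_b^2+\iota^2H^2$. Finally, $R_T\le\bar X$ by Lemma 4, which proves (5). ∎

**Remark 1 (A Markov policy suffices).** The switching rule was used only in Lemma 4. Suppose the learner instead chooses $a$ to maximize
$$\max\Big\{f_{t,1}^h(x,a),\ f_{t,2}^h(x,a)-\tfrac{H+1-h}{H}u_t\Big\},$$
and let $\Phi^h$ be the maximal value. Both inequalities of (12) then hold at every level. Inequality (13) follows by applying (11) to the branch that attains the maximum. So Theorems 1 and 2 also hold for this Markov policy.

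## Appendix A. Conventions and Constants in Agarwal, Jin and Zhang

This appendix matches our statement to theirs. The proof in Section 6 does not depend on it.

**Range in the completeness assumption.** [AJZ] state completeness for $[0,1]$-valued functions and apply it to $f_{t,2}$, which takes values in $[0,2]$. Our case $c=2$ is their algorithm under the assumption their proof uses, since the truncation of $V_{t,2}$ in (2) is then inactive. Our case $c=1$ shows that the printed assumption suffices if $V_{t,2}$ is truncated at 1.

**The pessimistic bonus.** [AJZ] take $b_{t,-2}=b_{t,2}$, and their proof uses this as a valid bonus around $\hat f_{t,-2}$. That is justified when the oracle's output does not depend on the center, as in both of their constructions. For such oracles, (2) agrees with their formula. For any other oracle we make a separate call centered at $\hat f_{t,-2}$.

**The second-moment target.** Their Algorithm 1 fits $\hat g_t$ using $f_{t,2}$, as we do, while their Appendix D uses $f_{t,1}$. Our proof covers the latter choice too. In Lemma 2, take $M=\mathcal T_2V_{t,1}-(\mathcal TV_{t,-2})^2$. The same bounds on $M-v$ follow from $V_\star\le V_{t,1}\le V_{t,2}$, which is Lemma 3 for episode $t$. That lemma uses the variance bound only for episodes $s<t$, so both statements follow by induction on $t$.

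**Minor conventions.** Their pseudocode leaves the estimates of episode 1 undefined, and we use arbitrary fits to the empty data set. We read their switching test with each function evaluated at its own level. We read their $u_t=O(\cdot)$ as a constant multiple, as specified in their Theorems 4 and 5.

Their final bound absorbs additive constants into terms containing $d_\alpha$, which is why we write $d=\max\{1,d_\alpha\}$. For $\epsilon\le1/4$ this changes only a constant. Indeed, completeness for $V\equiv0$ and $V\equiv1$ gives two members of $\mathcal F^h$ that differ everywhere by at least $1/2$, so $d_\alpha\ge1/4$.

**Parameter values.** The values in their Table 3 satisfy
$$
\begin{gathered}
\beta_{t,1}^2\ge162\upsilon^2+8tL\epsilon/\alpha^2,\qquad\gamma_1,\gamma_2\ge18\Lambda,\\
\beta_{t,2}^2\ge180\Lambda+20tL\epsilon,\qquad\bar\beta_t^2\ge16(11+9L)\Lambda+32tL\epsilon,
\end{gathered}
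$$
where
$$
\upsilon^2=\log\frac{\mathcal N^2(4+\log(LTH))^2(T+1)(H+1)}{\delta},\qquad\Lambda=\log\frac{4\mathcal N\mathcal N_b(2+\log(LT))(T+1)(H+1)}{\delta}.
$$
Since $(4+\log(LTH))^2\ge6K$, we have $\upsilon^2\ge\ell_1$. Since $4H(2+\log(LT))\ge K$, we have $3\Lambda\ge\ell_2$. This gives every lower bound in (4), except that the bound on $\bar\beta_t$ for $c=2$ also uses $L\ge3$. That holds because the constant function $V\equiv2$ has $\mathcal T_2V\ge4$ and $\epsilon\le1$. The upper bounds in (4) follow directly from their formulas with $\alpha^{-2}=TH$.
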